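# How Much Is the Marginal Density Ratio Worth in Off-Policy Evaluation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Marginal Ratio (MR) estimator of Taufiq, Doucet, Cornish and Ton reweights logged outcomes by the ratio $w$ of the outcome distributions under two policies. Given $w$, its variance never exceeds that of Inverse Probability Weighting (IPW). We determine how much any estimator can gain from $w$. We find the minimax risk up to universal constants for every pair of policies, every sample size, every outcome alphabet with at least three values and every accuracy of the supplied ratio. The gain is governed by the number $d$ of outcome levels. For binary outcomes, $w$ removes the cost of policy shift entirely. For $d\ge3$ evenly spaced levels, it reduces the risk by a factor of at most $O(1+(\log n)/d)$, and this is attained. For $d\gg\log n$ the factor tends to one. The logarithmic gain changes which problems admit a parametric rate: for fixed $d\ge 3$, root-$n$ estimation given $w$ is possible exactly when the policy ratio lies in weak $L^2$, whereas $L^2$ is needed otherwise. A centred MR estimator with its largest term deleted attains the oracle risk up to a constant, without tuning.

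## 1 Introduction

A contextual bandit observes a context $X$, takes an action $A$ and receives an outcome $Y$. Off-Policy Evaluation (OPE) asks for the mean outcome of a target policy, using records collected under a behaviour policy. The standard estimators reweight each record by the ratio of the two policies, and they become inaccurate when this ratio is large.

Taufiq et al. [1] observed that it suffices to correct for the shift in the distribution of $Y$. When the marginal ratio $w(y)$ is known, their MR estimator has no more variance than IPW, or than any Marginalized Inverse Propensity Score (MIPS) estimator [2] in a general family. This raises two questions. Can another estimator make better use of $w$? And how much easier does OPE become when $w$ is available?

The existing minimax theory [3, 4, 5] answers neither. The function $w$ depends on the unknown outcome model, so an estimator that is given $w$ may distinguish the hard instances of that theory without looking at any data. A lower bound needs instances with exactly the same marginal ratio.

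We make four contributions.

- First, we characterise the minimax risk given an exact or approximate marginal ratio, with or without a bound on the marginal shift (Theorem 3.1). The lower bound applies to all estimators, and trimmed versions of MR and IPW match it.
- Second, we identify three regimes for the value of $w$: unbounded, logarithmic and nil (Theorem 3.2). We also give a necessary and sufficient condition for root-$n$ estimation (Corollary 3.3).
- Third, we show that an approximate ratio improves the minimax rate only if its error is already of smaller order than the best error achievable without it.
- Finally, we obtain the corresponding results for the Average Treatment Effect (ATE) in Proposition 3.4.

## 2 Background

### 2.1 Setup and notation

Let $Z=(X,A)$ take values in a standard Borel space. We fix a context distribution, a behaviour policy $\pi^b$ and a target policy $\pi^*$ that is absolutely continuous with respect to $\pi^b$. All three are known to the estimator. The policy ratio is $\rho(z)=\pi^*(a\mid x)/\pi^b(a\mid x)$.

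The unknown is the outcome model $P(\mathrm dy\mid z)$. We observe $n$ independent pairs $(Z_i,Y_i)$ under $\pi^b$ and estimate $\theta(P)=\mathbb E_{\pi^*}[Y]$. The marginal ratio is
$$w_P(y)=\frac{p_{\pi^*}(y)}{p_{\pi^b}(y)}=\mathbb E_{\pi^b}[\rho(Z)\mid Y=y].$$
Unmarked expectations and $L^2$ norms are taken under $\pi^b$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

We treat discrete and continuous outcomes together.

**Assumption 2.1 ($d$ outcome levels).** There are disjoint intervals $I_1<\dots<I_d$ in $[0,1]$, possibly single points, and known probability measures $\nu_i$ on $I_i$. Their means $\bar y_i$ satisfy $\bar y_d-\bar y_1\ge1/2$. The class $\mathcal P$ consists of all outcome models with $P(\cdot\mid z)\le\nu:=\nu_1+\dots+\nu_d$ for every $z$.

Point masses give all models on a finite alphabet, rescaled to $[0,1]$. The *grid class* has alphabet $\{0,\frac1{d-1},\dots,1\}$. The *density class* takes $\nu_i$ uniform on $[\frac{i-1}d,\frac id)$, and consists of all conditional densities bounded by $d$.

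**Minimax risk.** The estimator is handed a function $v$ within distance $\epsilon$ of $w_P$, and is told that $w_P\le W$. Its best worst-case risk is
$$R_n(\epsilon,W)=\sup_v\ \inf_{\hat\theta}\ \sup_{\substack{P\in\mathcal P:\ w_P\le W,\\ \|v(Y)-w_P(Y)\|_2\le\epsilon}}\mathbb E\big[(\hat\theta-\theta(P))^2\big],$$
where an empty supremum is zero. We write $R_n=R_n(\infty,\infty)$ for the usual minimax risk and $R_n^{\rm or}=R_n(0,\infty)$ for the risk with an exact oracle.

### 2.2 Existing off-policy evaluation guarantees

The IPW estimator averages $\rho(Z_i)Y_i$, and the MR estimator averages $w(Y_i)Y_i$. By [1, Proposition 3.3], the variance of IPW exceeds that of MR by $n^{-1}\mathbb E[Y^2\,\mathrm{Var}(\rho\mid Y)]$.

Without $w$, Ma et al. [5] showed for multi-armed bandits that, at every sample size,
$$R_n\asymp\min_S\Big\{\pi^*(S)^2+n^{-1}\,\mathbb E[\rho^2\mathbf 1\{A\notin S\}]\Big\}.$$

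### 2.3 Limitation of existing guarantees

Two examples show that a variance comparison does not measure the information in $w$.

Suppose that $Y$ is binary and $w(0)\ne w(1)$. The identity $\mathbb E[w(Y)]=1$ determines $\mathbb P_{\pi^b}(Y=1)$, and hence $\theta$. The optimal error is zero, although MR has positive variance.

Now let $\pi^b$ be uniform on $n_a$ actions, and let $\pi^*$ always take action 1. Suppose that this action has a Bernoulli$(\theta)$ outcome and all others yield $1/2$. Then $w(0)=w(1)=n_a$ and $w(1/2)=0$, whatever $\theta$ is. The ratio says nothing about $\theta$, and only about $n/n_a$ records are useful.

## 3 Minimax risk given the marginal ratio

Let $q$ be the nonincreasing rearrangement of $\rho$ on $(0,1)$, and define
$$F(t)=\int_0^tq(u)\,\mathrm du,\qquad F_W(t)=\min\{F(t),Wt\},\qquad F_\infty=F.$$
Thus $F(t)$ is the target probability carried by the fraction $t$ of logged records with the largest policy ratios. We assign a cost to each dyadic scale:
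$$c_k(W)=2^kF_W(2^{-k})^2,\qquad 0\le k\le L:=\lfloor\log_2n\rfloor.$$
Let $c_{(1)}(W)\ge c_{(2)}(W)\ge\cdots$ be these costs in decreasing order, followed by zeros.

Next, pair the outcome levels from the outside in. Put $J=\lfloor(d-1)/2\rfloor$ and $g_j=\bar y_{d+1-j}-\bar y_j$ for $j\le J$. Our two complexity measures are
$$\Phi_n=\sum_{k=0}^Lc_k(\infty),\qquad\Psi_n(W)=\sum_{j=1}^Jg_j^2\,c_{(j)}(W).$$

**Trimmed estimators.** For independent copies $\xi_1,\dots,\xi_n$ of $\xi$, let $\mathsf T[\xi]=n^{-1}\sum_{i\ne i^*}\xi_i$, where $i^*$ is an index maximising $|\xi_i|$. Trimmed IPW is $\mathsf T[\rho(Z)Y]$. Trimmed MR is
$$\hat\theta_{\rm TMR}=\lambda+\mathsf T[(Y-\lambda)\,v(Y)],\qquad\lambda=\bar y_{J+1}.$$
It requires no knowledge of the policies, $W$ or $\epsilon$.

### 3.1 Theoretical analysis

Proofs are in Appendix A.

**Theorem 3.1 (Minimax risk).** Let Assumption 2.1 hold with $d\ge3$. For all policies, all $n\ge1$, $W\in[2,\infty]$ and $\epsilon\in[0,\infty]$,
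$$R_n(\epsilon,W)\asymp\min\Big\{\frac{\Phi_n}n,\ \frac{\Psi_n(W)}n+\epsilon^2\Big\}.$$
Trimmed IPW attains the first term and trimmed MR attains the second. The lower bound of order $\Psi_n(W)/n$ holds even if the estimator is given the exact marginal ratio of every policy supported by $\pi^b$.

**Intuition.** Without $w$, an adversary can perturb the outcomes at all scales of $\rho$ at once, so the costs add. To hide a perturbation from $w$, the adversary reserves a pair of outcome levels for one scale and moves mass only within that pair. Pairs are scarce, so the widest pairs go to the most costly scales. The upper bound shows that no other strategy does better by more than a constant.

The next result compares the two risks directly. Put $\ell=\ln(e/R_n)$, so that $1\le\ell\lesssim\ln(en)$.

**Theorem 3.2 (Value of the oracle).** The following hold for all policies and all $n$.

(a) For binary outcomes, $R_n^{\rm or}=\dfrac1{4(1+\sqrt n)^2}$.

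(b) For the grid and density classes with $d\ge3$,
$$1\le \frac{R_n}{R_n^{\rm or}}\lesssim1+\frac\ell d.$$
One fixed pair of policies attains the upper bound, up to a constant, for all $n$ and $d$.

(c) For the grid class with $d\ge3$ and a universal constant $C$,
$$\frac{R_n^{\rm or}}{R_n}\ge1-C\sqrt{\frac{\ell+\ln d}d}.$$
If all outcome models on $[0,1]$ are allowed, then $R_n^{\rm or}=R_n$.

**Intuition.** With two levels, the oracle risk equals the on-policy risk however poor the overlap. A third level already forces $R_n^{\rm or}\gtrsim R_n/\ln(e/R_n)$. So along any sequence of problems, the oracle cannot make uniformly consistent estimation possible where it was impossible. Once $d\gg\ell$, it does not even improve the leading constant.

**Corollary 3.3 (Root-$n$ estimation).** Fix the policies and an outcome class with $d\ge3$. Then
$$R_n^{\rm or}=O(1/n)\iff\sup_{s>0}s^2\,\mathbb P_{\pi^b}(\rho>s)<\infty,$$
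whereas $R_n=O(1/n)$ if and only if $\mathbb E[\rho^2]<\infty$.

#### 3.1.1 Comparison with MIPS

MIPS uses an observed embedding $E$ with $Y\perp A\mid X,E$. Theorem 3.6 of [1] shows that MR has no more variance than MIPS when all weights are known.

Suppose that the law of $E$ given $(X,A)$ is known. Then $(X,E,Y)$ is sufficient. Our proofs for OPE use only the two laws of $Z$, so they apply with $Z=(X,E)$ and with $\rho$ the MIPS weight. For the classes in Theorem 3.2(b), no use of $w$ therefore improves on the worst-case risk of trimmed MIPS by more than $O(1+\ell/d)$. The same holds for the general embeddings of [1, Appendix D].

#### 3.1.2 Weight estimation error

When the marginal shift is bounded, $\Psi_n(W)$ can be far smaller than $\Phi_n$. This is the situation that motivates MR, and Theorem 3.1 confirms that an exact ratio is then valuable. However, the proof also gives
$$R_n(\epsilon,2)\gtrsim\min\{\epsilon^2,\Phi_n/n\}\qquad\text{for every }d\ge2.\tag{1}$$
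The hard instances have marginal ratios that take at most two values, both in $[1/2,3/2]$. A gain in rate thus requires $\epsilon^2\ll R_n$.

The logs cannot supply such a ratio at no cost. A procedure that learns $w$ from $m$ records and evaluates on $n$ others is an estimator based on $m+n$ records. By (1) with $\epsilon=\infty$, its worst-case risk over these simple ratios is at least of order $\Phi_{m+n}/(m+n)$. Trimmed IPW on the pooled records achieves this.

### 3.2 Application to causal inference

Let $A\in\{0,1\}$ and $0<\pi^b(1\mid x)<1$. Let $w^{(a)}$, $\Phi_n^{(a)}$ and $\Psi_n^{(a)}$ refer to the policy that always takes action $a$, with $W=\infty$. The ATE estimator in [1] uses the weight $w_{\rm ATE}=w^{(1)}-w^{(0)}$.

**Proposition 3.4.** For $d\ge3$, the minimax risk for the ATE is of order $(\Phi_n^{(0)}+\Phi_n^{(1)})/n$. Given $w_{\rm ATE}$, or given both $w^{(0)}$ and $w^{(1)}$, it is of order $(\Psi_n^{(0)}+\Psi_n^{(1)})/n$. For binary outcomes, $w_{\rm ATE}$ determines the ATE without any data.

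## 4 Related Work

Rowland et al. [6] introduced return-conditioned importance weights and proved that they minimise variance within a family of conditional importance sampling estimators. Taufiq et al. [1] developed the idea for contextual bandits. Both works compare particular estimators, while our lower bounds cover all of them. Kallus and Uehara [7] analyse the asymptotic inefficiency of marginalised importance sampling with estimated state ratios.

Minimax bounds without $w$ appear in [3, 4, 5], and local versions in [8]. The closest is Ma et al. [5]. The case $\epsilon=W=\infty$ of Theorem 3.1 is essentially their theorem in different notation, and we claim no novelty for it. To our knowledge, the risk given $w$ has not been characterised before. The failure of root-$n$ estimation under thin overlap is studied by Khan and Tamer [9].

A factor of the same form as $1+\ell/d$ occurs when observations are quantised for hypothesis testing, as shown by Pensia, Jog and Loh [10]; see also [11]. We borrow from them the idea of counting dyadic scales of a likelihood ratio. A recent preprint [12] studies policy evaluation from records reduced to a finite alphabet. In those problems the alphabet limits what the statistician sees. Here the statistician sees the full record, and the alphabet limits the adversary.

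Centring is a standard control variate [13]. Deleting the largest IPW terms is studied by Hill and Chaudhuri [14].

## 5 Worked Examples

**Large action spaces.** Let $\pi^b$ be uniform on $n_a$ actions and let $\pi^*$ be deterministic. Then $F_W(t)=\min\{1,n_at,Wt\}$. The costs peak at order $\min\{n,n_a,W\}$ and decay geometrically on either side. For every class with $d\ge3$,
$$R_n(\epsilon,W)\asymp\min\Big\{1,\ \frac{n_a}n,\ \frac Wn+\epsilon^2\Big\}.$$
Removing the dependence on $n_a$ requires both a small marginal shift and an accurate ratio.

**Uniform propensity scores.** Let $X$ be uniform on $(0,1)$, let $\pi^b(1\mid x)=x$, and let $\pi^*$ always treat. The event $\{A=1,X\le s\}$ has behaviour probability $s^2/2$ and target probability $s$. Hence $F(t)=\min\{1,\sqrt{2t}\}$, which gives $c_0(\infty)=1$ and $c_k(\infty)=2$ for $k\ge1$. For the grid and density classes with $d\ge3$,
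$$R_n\asymp\frac{\ln(en)}n,\qquad R_n^{\rm or}\asymp\frac{\min\{d,\ln(en)\}}n.$$
This proves the sharpness claim in Theorem 3.2(b). By symmetry and Proposition 3.4, the same rates hold for the ATE.

## 6 Discussion

The marginal ratio carries information about the unknown outcome model, and we have measured how much. Large worst-case gains need binary outcomes or a restriction such as a small marginal shift. On the unrestricted grid and density classes with $d\ge3$, the gain is at most logarithmic.

**Limitations.** Our bounds are minimax. They are compatible with the pointwise variance inequalities and the experiments in [1]. We assume bounded outcomes, and we have not optimised the constants in Theorem 3.1. The comparison of leading constants in Theorem 3.2(c) uses knowledge of the context distribution, although the trimmed estimators do not.

**Future work.** The exact ratio $R_n^{\rm or}/R_n$ when $d$ is proportional to $\log n$ remains open. So does the case of a known additive noise law, which rules out our paired construction.

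## References

[1] M. F. Taufiq, A. Doucet, R. Cornish and J.-F. Ton. Marginal density ratio for off-policy evaluation in contextual bandits. *NeurIPS*, 2023.

[2] Y. Saito and T. Joachims. Off-policy evaluation for large action spaces via embeddings. *ICML*, 2022.

[3] L. Li, R. Munos and C. Szepesvári. Toward minimax off-policy value estimation. *AISTATS*, 2015.

[4] Y.-X. Wang, A. Agarwal and M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.

[5] C. Ma, B. Zhu, J. Jiao and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

[6] M. Rowland, A. Harutyunyan, H. van Hasselt, D. Borsa, T. Schaul, R. Munos and W. Dabney. Conditional importance sampling for off-policy learning. *AISTATS*, 2020.

[7] N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. arXiv:1908.08526.

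[8] W. Mou, M. J. Wainwright and P. L. Bartlett. Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

[9] S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 2010.

[10] A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765.

[11] A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy. Information-distilling quantizers. *IEEE Transactions on Information Theory*, 2021.

[12] The information cost of finite-alphabet policy evaluation. arXiv:2612.27533.

[13] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.

[14] J. B. Hill and S. Chaudhuri. Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458.

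[15] J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 1950.

## A Proofs

### A.1 Preliminaries

**Ranks.** Rank $\rho(Z)$ from the top, breaking ties with independent randomness. This gives a variable $U$ that is uniform on $(0,1)$ under $\pi^b$ and satisfies $\rho(Z)=q(U)$. Under $\pi^*$ it has density $q$.

Let $t_W=\sup\{t\in[0,1]:F(t)\ge Wt\}$, with $t_\infty=0$. Define $U_W=U$ if $U>t_W$, and otherwise draw $U_W$ afresh, uniformly on $(0,t_W]$. Then $U_W$ is uniform under $\pi^b$. Under $\pi^*$ its density $q_W$ equals $W$ on $(0,t_W]$ and $q$ elsewhere. Since $F$ is concave, $q_W$ is nonincreasing, $q_W\le W$, and $\int_0^tq_W=F_W(t)$.

We call $(2^{-k-1},2^{-k}]$ *shell $k$*, and abbreviate $c_k=c_k(W)$. For $u$ in shell $k\le L$, monotonicity gives
$$u\,q_W(u)^2\le\frac{F_W(u)^2}u\le2c_k,\qquad\text{and hence}\qquad\int_{\text{shell }k}q_W^2\le2c_k.\tag{2}$$
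Since $2^L>n/2$, we also have
$$F_W(2^{-L})^2\le2c_L/n.\tag{3}$$
Put $\sigma=\sqrt{\Phi_n/n}$. As $c_0=1$ and $c_k\le2^k$, we have $n^{-1/2}\le\sigma\le\sqrt2$. Taking $W=\infty$ in (2) and (3) gives
$$\mathbb E[\rho\,\mathbf 1\{U\le2^{-L-1}\}]\le\sqrt2\,\sigma,\qquad\mathbb E[\rho^2\mathbf 1\{U>2^{-L-1}\}]\le2n\sigma^2.\tag{4}$$
Finally, write $\Gamma_r=c_{(1)}+\dots+c_{(r)}$.

**Lemma A.1 (Deleting one term).** Suppose that $|\xi|\le\xi'+\xi''$ with $\xi',\xi''\ge0$, and let $\kappa=\mathbb E\xi'+n^{-1/2}\|\xi''\|_2$ be finite. Then $\|\mathsf T[\xi]-\mathbb E\xi\|_2\le11\kappa$.

*Proof.* We may assume $\kappa>0$. Set $\tau=n\kappa$, $H=\mathbb E[|\xi|\mathbf 1\{|\xi|>\tau\}]$ and $V=\mathbb E[\xi^2\mathbf 1\{|\xi|\le\tau\}]$. Since $|\xi|\le2\max(\xi',\xi'')$,
$$H+V/\tau=\mathbb E\min(|\xi|,\xi^2/\tau)\le2\mathbb E\xi'+4\|\xi''\|_2^2/\tau\le4\kappa.$$
Thus $H\le4\kappa$ and $V/n\le4\kappa^2$. Now write
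$$\mathsf T[\xi]=\frac1n\sum_i\xi_i\mathbf 1\{|\xi_i|\le\tau\}+\frac1n\sum_{i\ne i^*}\xi_i\mathbf 1\{|\xi_i|>\tau\}-\frac1n\xi_{i^*}\mathbf 1\{|\xi_{i^*}|\le\tau\}.$$
The first term is within $\sqrt{V/n}+H\le6\kappa$ of $\mathbb E\xi$ in $L^2$. The third is at most $\kappa$ in absolute value.

For the second, put $\zeta_i=|\xi_i|\mathbf 1\{|\xi_i|>\tau\}$. Since $\zeta_i^2\le\zeta_i\zeta_{i^*}$, we have $(\sum_{i\ne i^*}\zeta_i)^2\le\sum_{i\ne j}\zeta_i\zeta_j$, where the last sum is over all ordered pairs of distinct indices. Its expectation is at most $n^2H^2$. So the second term has $L^2$ norm at most $4\kappa$. ∎

**Blocks.** Let $B_k$ be shell $k$ for $k<L$, and let $B_L=(0,2^{-L}]$. Then $|B_k|\le2^{-k}$. Put $p_k=\int_{B_k}q_W$ and $b_k=2^kp_k^2$.

**Lemma A.2.** Let $\gamma_1\ge\gamma_2\ge\dots\ge0$. For a finite nonnegative sequence $x$ with decreasing rearrangement $x_{(j)}$, let $N(x)=\sum_j\gamma_jx_{(j)}$. Then $N(c)\le12N(b)$.

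*Proof.* Put $b_k=0$ for $k>L$. From $F_W(2^{-k})=\sum_{l\ge k}p_l$ we get $\sqrt{c_k}=\sum_{i\ge0}2^{-i/2}\sqrt{b_{k+i}}$. Let $\omega=(1-2^{-1/2})^{-1}$. Cauchy–Schwarz gives $c_k\le\omega\sum_i2^{-i/2}b_{k+i}$.

The functional $N$ is a maximum of linear forms with nonnegative coefficients, so it is monotone and sublinear. Shifting a sequence to the left does not increase it. Therefore $N(c)\le\omega^2N(b)\le12N(b)$. ∎

**Lemma A.3 (Le Cam's two-point bound).** Suppose that two models have values $\Delta$ apart, and that the $\chi^2$-divergence between their single-record laws is at most $1/(4n)$. Then every estimator has risk at least $\Delta^2/8$ under one of them.

*Proof.* The Kullback–Leibler divergence between the laws of the samples is at most $1/4$. By Pinsker's inequality, the minimum of their densities has mass at least $1/2$. The two squared errors always sum to at least $\Delta^2/2$. Hence the two risks sum to at least $\Delta^2/4$. ∎

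### A.2 Proof of Theorem 3.1

Write $\Psi=\Psi_n(W)$. Since $g_1\ge1/2$, we have $c_{(1)}\le4\Psi$.

**Upper bound for trimmed IPW.** By (4) and Lemma A.1, its root mean squared error is at most $33\sigma$.

**Upper bound for trimmed MR.** Fix $P\in\mathcal P$ with $w=w_P\le W$ and $\|v-w\|_2\le\epsilon<\infty$. Generate $U$ independently of $Y$ given $Z$. Let $t_0=\max(t_W,2^{-L-1})$, and split $w=w_0+w_1$, where
$$w_0=\mathbb E[\rho\,\mathbf 1\{U\le t_0\}\mid Y],\qquad w_1=\mathbb E[\rho\,\mathbf 1\{U>t_0\}\mid Y].$$

*Step 1: the largest ratios.* If $t_W\le2^{-L-1}$, then (3) gives $\mathbb Ew_0=F_W(t_0)\le\sqrt{8\Psi/n}$. Otherwise $t_0=t_W$ lies in a shell $k\le L$. In that case $w_0\le W$ and (2) give
$$\mathbb Ew_0^2\le W\,F(t_W)=F_W(t_W)^2/t_W\le8\Psi.$$

*Step 2: few levels capture few scales.* We claim that for every integer $r\ge1$ and every set $G$ with $\nu(G)\le4r$,
$$\mathbb E[w_1^2\,\mathbf 1\{Y\in G\}]\le50\,\Gamma_r.\tag{5}$$
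Write $\rho\,\mathbf 1\{U>t_0\}=\rho'+\rho''$, where $\rho'$ is the part on the $r$ most costly shells (all shells if $r>L$). Let $w'$ and $w''$ be the conditional expectations of $\rho'$ and $\rho''$ given $Y$. Every remaining shell has cost at most $\Gamma_r/r$, and $q=q_W$ above $t_0$. So (2) yields
$$\|w'\|_2^2\le\|\rho'\|_2^2\le2\Gamma_r,\qquad\rho''\le\sqrt{2\Gamma_r/r}\;U^{-1/2}.$$

Let $f(y\mid z)\in[0,1]$ be a jointly measurable density of $P(\cdot\mid z)$ with respect to $\nu$, and put $\bar f(y)=\mathbb Ef(y\mid Z)$. Among $[0,1]$-valued variables of mean $t$, the expected product with $U^{-1/2}$ is maximised by $\mathbf 1\{U\le t\}$, and the maximum is $2\sqrt t$. Hence, for $\nu$-almost every $y$,
$$w''(y)\bar f(y)=\mathbb E[\rho''f(y\mid Z)]\le2\sqrt{2\Gamma_r\bar f(y)/r}.$$
This gives $w''(y)^2\bar f(y)\le8\Gamma_r/r$. Integrating over $G$, we obtain $\mathbb E[w''^2\mathbf 1\{Y\in G\}]\le32\Gamma_r$. Claim (5) follows because $(\sqrt2+\sqrt{32})^2=50$.

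*Step 3: centring.* Let $G_r$ be the union of the $I_i$ with $\min(i,d+1-i)\le r+1$. Then $\nu(G_r)\le2r+2\le4r$.

Take $y\in I_i$ and put $j=\min(i,d+1-i)\le J+1$. If $j\ge2$, both $y$ and $\lambda$ lie in $[\bar y_{j-1},\bar y_{d+2-j}]$, so $|y-\lambda|\le g_{j-1}$. If $j=1$, then $|y-\lambda|\le1\le2g_1$. With $g_{J+1}=0$, both cases imply
$$(y-\lambda)^2\le4\sum_{r=1}^J(g_r^2-g_{r+1}^2)\,\mathbf 1\{y\in G_r\}.$$
By (5) and summation by parts,
$$\mathbb E[(Y-\lambda)^2w_1^2]\le200\sum_{r=1}^J(g_r^2-g_{r+1}^2)\,\Gamma_r=200\,\Psi.$$

*Step 4: conclusion.* The variable $\xi=(Y-\lambda)v(Y)$ satisfies
$$|\xi|\le|v-w|+w_0+|Y-\lambda|\,w_1.$$
Assign the first term to $\xi'$, the third to $\xi''$, and the second according to the case in Step 1. Lemma A.1 then applies with $\kappa\le\epsilon+17\sqrt{\Psi/n}$. Also $|\lambda+\mathbb E\xi-\theta|\le\epsilon$, since $\mathbb Ew=1$. Therefore
$$\|\hat\theta_{\rm TMR}-\theta\|_2\le187\sqrt{\Psi/n}+12\epsilon.$$

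**First lower bound: identical marginal ratios.** Let $k_1,\dots,k_s$ index the $s=\min(J,L+1)$ largest $b_k$, in decreasing order. Put $N=\sum_{j\le s}g_j^2b_{k_j}$. By Lemma A.2, $N\ge\Psi/12$.

For $h\in[0,1/2]^s$, define an outcome model $P_h$ as follows. Given $Z$, generate $U_W$. If $U_W\in B_{k_j}$, draw $Y$ from
$$\tfrac{1-h_j}2\,\nu_j+\tfrac{1+h_j}2\,\nu_{d+1-j}.$$
If $U_W$ is in none of these blocks, draw $Y$ from $\nu_{J+1}$. This level belongs to no pair. Each $P_h(\cdot\mid z)$ is a mixture of the $\nu_i$, so $P_h\in\mathcal P$.

For any policy $\pi$, the marginal ratio on $I_j\cup I_{d+1-j}$ equals $\mathbb P_\pi(U_W\in B_{k_j})/|B_{k_j}|$, because the factors $(1\pm h_j)/2$ cancel. The ratio on $I_{J+1}$, if that level is used, does not involve $h$ either. So all marginal ratios are the same for all $h$. For $\pi^*$ their values are averages of $q_W$, and hence at most $W$.

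We compare $P_0$ with $P_h$, where $h_j=\alpha g_j2^{k_j}p_{k_j}$ and $\alpha=(4nN)^{-1/2}$. This choice is admissible because
$$h_j^2=\alpha^22^{k_j}g_j^2b_{k_j}\le\alpha^2nN=1/4.$$
Even if $U_W$ is revealed, the $\chi^2$-divergence of one record is
$$\sum_j|B_{k_j}|\,h_j^2\le\alpha^2N=\frac1{4n}.$$
The values differ by $\frac12\sum_jg_jp_{k_j}h_j=\frac14\sqrt{N/n}$. Lemma A.3 gives
$$R_n(\epsilon,W)\ge R_n(0,W)\ge\frac{\Psi}{1536\,n}.\tag{6}$$

**Second lower bound: nearby marginal ratios.** This part needs only $d\ge2$. Define $p_k$ and $b_k$ with $W=\infty$, and put
$$N'=\sum_kb_k\ge\Phi_n/12,\qquad\delta=\tfrac12\min\big\{\epsilon,\sqrt{N'/n}\big\}.$$
Let $h(u)=\delta\,2^kp_k/N'$ for $u\in B_k$. As in the previous calculation, $0\le h\le1/2$ and $\mathbb E[h(U)^2]\le1/(4n)$. Moreover $\mathbb E_{\pi^*}[h(U)]=\delta$, so $\delta\le1/2$.

The number $2^kp_k$ is half the average of $q$ on $B_k$ when $k<L$, and the full average when $k=L$. So $h$, like $q$, is nonincreasing. Chebyshev's association inequality gives $\delta_0:=\mathbb E[h(U)]\le\delta$.

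Draw $Y$ from $\frac{1-h(U)}2\nu_1+\frac{1+h(U)}2\nu_d$, and compare this model with the one having $h=0$. The latter has $w=1$. The former has $w=\frac{1-\delta}{1-\delta_0}$ on $I_1$ and $w=\frac{1+\delta}{1+\delta_0}$ on $I_d$. Thus $1/2\le w\le3/2$, and
$$\|w-1\|_2^2=\frac{(\delta-\delta_0)^2}{1-\delta_0^2}\le\tfrac43\delta^2\le\epsilon^2.$$
Both models are therefore admissible for $v=1$. Their values differ by at least $\delta/4$, and their $\chi^2$-divergence is at most $\mathbb E[h(U)^2]$. Lemma A.3 proves (1).

Combining (1) and (6) gives the lower bound of the theorem. ∎

### A.3 Proof of Theorem 3.2

**Part (a).** Fix a ratio $v$ that some model attains, and let $p=\mathbb P_{\pi^b}(Y=1)$. Then $(1-p)v(0)+pv(1)=1$ and $\theta=pv(1)$. If $v(0)\ne v(1)$, these equations determine $\theta$. Otherwise $v=1$ and $\theta=p$.

The minimax squared error for a Bernoulli mean from $n$ observations is $1/(4(1+\sqrt n)^2)$ [15]. This gives the upper bound. For the lower bound, take $Y$ independent of $Z$, so that $w=1$ and $p$ is arbitrary.

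**Part (b).** Take $W=\infty$. In both classes $\lceil d/4\rceil\le J$, and $g_j\ge1/3$ for $j\le\lceil d/4\rceil$. Hence $\Gamma_d/36\le\Psi\le\Gamma_d$.

Let $M$ be the number of indices $k\le L$ with $2^k>\Phi_n/4$. Since $c_k\le2^k$, the other indices contribute at most $\Phi_n/2$ in total. So $\Gamma_M\ge\Phi_n/2$. By Theorem 3.1, $M\le\log_2(8n/\Phi_n)\lesssim\ell$. Therefore
$$\Gamma_d\ge\min(1,d/M)\,\Gamma_M\gtrsim\frac{\Phi_n}{1+\ell/d}.$$
Theorem 3.1 now gives the inequality. Sharpness is the second example of Section 5.

**Part (c).** We compare both risks with that of a binned problem. Fix $\eta\in(0,1/2]$ and partition $(0,1)$ into the following cells:

- the top cell $(0,\eta^2/n]$;
- the bottom cell, consisting of the other points with $q(u)\le\eta^2n\sigma^2$;
- cells covering the remainder, on each of which $q$ varies by a factor of at most $1+\eta$.

Outside the top cell, (3) gives $q(u)\le nF(\eta^2/n)/\eta^2\le\sqrt2\,n\sigma/\eta^2$. So the number $s$ of cells of positive length can be taken to satisfy
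$$s\le3+\frac{\ln\big(\sqrt2/(\eta^4\sigma)\big)}{\ln(1+\eta)}\lesssim\frac{\ell+\ln(1/\eta)}\eta.\tag{7}$$
Number these cells $0,\dots,s-1$, with the top cell first. Let $K$ be the cell containing $U$.

In the binned problem we observe $n$ copies of $(K,Y')$, where $Y'\mid K=k$ is Bernoulli$(\mu_k)$ and $\mu\in[0,1]^s$ is unknown. We estimate $\bar\theta(\mu)=\sum_k\mathbb P_{\pi^*}(K=k)\mu_k$. Let $\bar R$ be the minimax risk. The sample space is finite and estimates may be restricted to $[0,1]$, so by compactness some estimator $T$ attains $\bar R$.

*The oracle problem contains the binned problem.* Suppose that $2s\le d$, and set
$$Y=\frac{K+(d-s)Y'}{d-1}.$$
This outcome lies on the grid and determines $(K,Y')$. Its marginal ratio on $\{K=k\}$ is $\mathbb P_{\pi^*}(K=k)/\mathbb P_{\pi^b}(K=k)$, which is free of $\mu$. The law of $Z$ given $(K,Y')$ is also free of $\mu$, so observing $Z$ does not help. Finally, $\theta$ equals a known constant plus $\frac{d-s}{d-1}\bar\theta(\mu)$. Hence
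$$R_n^{\rm or}\ge(1-s/d)^2\,\bar R.\tag{8}$$

*The binned problem is almost as hard as the original one.* Take any outcome model on $[0,1]$. From each record, generate $U_i$, $K_i$ and $Y_i'\sim\mathrm{Bernoulli}(Y_i)$. The pairs $(K_i,Y'_i)$ follow the binned model with $\mu_k=\mathbb E[Y\mid K=k]$.

Let $\mu'$ agree with $\mu$, except that $\mu'_0=\mathbb E_{\pi^*}[Y\mid K=0]$. With $\bar\rho=\mathbb E[\rho\mid K]$, we have
$$\theta=\bar\theta(\mu')+\mathbb E\xi,\qquad\xi=(\rho-\bar\rho)\,Y\,\mathbf 1\{K\ne0\}.$$
By the choice of cells, $|\xi|\le\eta\rho+|\rho-\bar\rho|\mathbf 1_{\rm bottom}$. The last term has second moment at most $\mathbb E[\rho^2\mathbf 1_{\rm bottom}]\le\eta^2n\sigma^2$. Thus (4) and Lemma A.1 give
$$\|\mathsf T[\xi]-\mathbb E\xi\|_2\le44\eta\sigma.$$

Let $\mathcal E$ be the event that some $K_i=0$. Every binned sample outside $\mathcal E$ has the same probability under $\mu$ and $\mu'$. Therefore
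$$\mathbb E\big[(T-\bar\theta(\mu'))^2\mathbf 1_{\mathcal E^c}\big]\le\bar R.$$

On $\mathcal E$ we use $T_0=n^{-1}\sum_i\rho(Z_i)Y_i\mathbf 1\{U_i>2^{-L-1}\}$. Given $K_i=0$, its $i$th term vanishes, because $\eta^2/n\le2^{-L-1}$. By (4), its conditional variance is at most $2\sigma^2$, and its conditional bias is at most $\sqrt2\sigma+1/n\le(\sqrt2+1)\sigma$ in absolute value. Summing over $i$,
$$\mathbb E[(T_0-\theta)^2\mathbf 1_{\mathcal E}]\le n\cdot\frac{\eta^2}n\cdot8\sigma^2.$$

The estimator $(T+\mathsf T[\xi])\mathbf 1_{\mathcal E^c}+T_0\mathbf 1_{\mathcal E}$ does not use $w$, and averaging out its auxiliary randomness cannot increase its risk. Hence
$$\sqrt{R_n}\le\sqrt{\bar R}+47\eta\sigma.\tag{9}$$

*Choice of $\eta$.* Take $\eta=\sqrt{(\ell+\ln d)/d}$. If $\eta$ exceeds a small universal constant, the claim is trivial for large enough $C$. Otherwise (7) gives $s\lesssim\eta d$, and in particular $2s\le d$. Since $\sigma^2\asymp R_n$, inequalities (8) and (9) yield $R_n^{\rm or}\ge(1-C\eta)R_n$.

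For the last assertion, replacing $Y$ by a Bernoulli$(Y)$ variable shows that $R_n$ is the same for every grid and for the class of all models on $[0,1]$. That class contains every grid class. Letting $d\to\infty$ gives $R_n^{\rm or}=R_n$. ∎

### A.4 Proof of Corollary 3.3

Take $W=\infty$. We have $c_{(1)}/4\le\Psi\le d\,c_{(1)}$. By Theorem 3.1 and (2), $nR_n^{\rm or}$ is therefore bounded exactly when $F(t)=O(\sqrt t)$. Since $uq(u)\le F(u)=\int_0^uq$, this holds exactly when $q(u)=O(u^{-1/2})$, which is the stated tail condition.

For the second claim, Cauchy–Schwarz gives $b_k\le\int_{B_k}q^2$. Together with (4) and Lemma A.2, this yields
$$\frac12\int_{2^{-L-1}}^1q^2\le\Phi_n\le12\int_0^1q^2.$$
So $\Phi_n$ is bounded exactly when $\mathbb E[\rho^2]<\infty$. ∎

### A.5 Proof of Proposition 3.4

*Upper bounds.* Without the oracle, subtract the two trimmed IPW estimates. With it, use $\mathsf T[\xi]$ for $\xi=(Y-\lambda)w_{\rm ATE}(Y)$. The mean of $\xi$ is the ATE, and $|\xi|\le|Y-\lambda|(w^{(0)}+w^{(1)})$. Apply Steps 1–3 of Appendix A.2 to each ratio, and then Lemma A.1.

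*Lower bounds.* Fix $a$ and use the two constructions of Appendix A.2 for the policy that always takes action $a$, with $W=\infty$ and, in the second, $\epsilon=\infty$. Modify them by drawing $Y$ from $\nu_{J+1}$ whenever $A\ne a$.

The value of action $1-a$ is now fixed, the separation for action $a$ is unchanged, and the bound on the $\chi^2$-divergence still holds. In the first construction, the factors $(1\pm h_j)/2$ still cancel in both marginal ratios. Lemma A.3 gives lower bounds of order $\Psi_n^{(a)}/n$ with the oracle and $\Phi_n^{(a)}/n$ without it. Now take the larger bound over $a\in\{0,1\}$.

*Binary outcomes.* Let $v=w_{\rm ATE}$ and $p=\mathbb P_{\pi^b}(Y=1)$. Then $(1-p)v(0)+pv(1)=0$, and the ATE equals $pv(1)$. If $v(0)=v(1)$, both vanish and the ATE is zero. Otherwise it equals $v(0)v(1)/(v(0)-v(1))$. ∎
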